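# The Sample Complexity of Factorized Gradient Descent for Low-Tubal-Rank Tensor Recovery: A Sharp Lower Bound and a Critical Tube Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Han, Tang, Zhao and Wang recover a positive semi-definite $n\times n\times n_3$ tensor of tubal-rank $r$ by factorized gradient descent (FGD) with spectral initialization. Their guarantee uses $O(\kappa^2r^2nn_3)$ measurements, where $\kappa$ is the condition number. We determine how far this count can be improved for Gaussian measurements. The answer changes near the tube length $n_3=3^{n^2/2}$. Above it, the worst-case sample complexity is $(1+o(1))\,\kappa^2rn_3\log(n_3/3^{n^2/2})$, and no step-size rule or over-parameterization lowers it. Hence the factor $\kappa^2$ is necessary, and the original guarantee misses a logarithm. Below it, $O(rnn_3)$ measurements suffice for every $\kappa$. The upper bounds concern asymptotic convergence and use an arbitrarily small random perturbation of finitely many step sizes. They rest on an exact criterion: FGD succeeds if and only if its initial point has enough rank in every Fourier slice.

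**Index Terms.** Low-tubal-rank tensor recovery, factorized gradient descent, spectral initialization, sample complexity, phase transition.

## I. Introduction

Multichannel signals and videos are naturally stored as third-order tensors. Under the t-product [2], such a tensor has low tubal-rank when each of its Fourier slices along the third mode has low rank. The recovery problem asks for a tensor $\mathcal X_\star$ of tubal-rank $r_\star$ from $m$ linear measurements $\mathbf y=\mathfrak M(\mathcal X_\star)$.

For a T-positive semi-definite (T-PSD) target, Liu et al. [1] proposed to minimize
$$f(\mathcal F)=\tfrac14\|\mathfrak M(\mathcal F*\mathcal F^*)-\mathbf y\|_2^2,\qquad \mathcal F\in\mathbb R^{n\times r\times n_3},\quad r\ge r_\star,$$
by gradient descent from a spectral initial point. Their Theorem 3 assumes $m\gtrsim\kappa^2r^2nn_3$. The target has only $\Theta(r_\star nn_3)$ degrees of freedom, so it is natural to ask which of the extra factors the algorithm needs.

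Showing that the initial point is inaccurate would not answer this question, since FGD can converge from far away. We identify the one defect that FGD cannot repair and compute its probability. Table I summarizes the outcome.

**Table I.** Sample sizes for $r=r_\star$. Those for [3], [4] are derived from their isometry conditions. The earlier results include iteration bounds, and ours do not.

| Result | Initialization | Measurements | Type |
|---|---|---|---|
| [1], as stated | spectral | $\kappa^2r^2nn_3$ | sufficient |
| [3], preconditioned | spectral | $\mathrm{poly}(\kappa)\,r^2nn_3^2$ | sufficient |
| [4] | small random | $\mathrm{poly}(\kappa)\,r^2nn_3^2$ | sufficient |
| [8], for $n_3=1$ | spectral | $\kappa^2rn$ | sufficient |
| This paper, long tubes | spectral | $\kappa^2rn_3\log(n_3/3^{n^2/2})$ | sharp threshold |
| This paper, short tubes | spectral | $rnn_3$ | sufficient, optimal order |

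### A. Main contributions

- **A sharp lower bound.** For long tubes we find the number of measurements below which FGD fails, including the leading constant. The bound holds for all step sizes and all estimated ranks.
- **A matching converse.** With generic step sizes, rank deficiency of the initial point is the only obstruction. For short tubes this removes $\kappa^2$ and one factor of $r$.
- **Saddle avoidance from a data-dependent start.** The spectral point is determined by the loss, so theorems about almost every initial point do not apply to it. We show that randomness in the scalar step sizes is enough.
- **A polynomial gap on the test targets of [1].** For Gaussian factors with $n$ and $r$ fixed, the threshold has order $n_3^{1+2/(n-r_\star+1)}$.

### B. Related work

*1) Factorized tensor recovery.* Work after [1] treats preconditioning [3], small initialization [4], [5], local rates [6] and strict-saddle geometry [7]. A minimax bound on the Frobenius error under noise appears in [4]. We know of no earlier lower bound beyond the degrees of freedom on the Gaussian sample size that FGD needs to converge.

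*2) Matrix recovery.* Stöger and Zhu [8] prove convergence from the spectral point with $O(\kappa^2rn)$ Gaussian measurements. Sample sizes free of $\kappa$ are known when the initial point is refined by projected gradient steps [9], or when the iterates are randomized [10], [12]. Our converse keeps the one-step spectral point, and to our knowledge it is new for matrices too. A lower bound for spectral initialization in matrix completion is given in [11].

*3) Techniques.* Our landscape computation is that of Ge, Jin and Zheng [10]. It is well known that factorized gradient steps cannot increase rank. Random step sizes were used to avoid saddles in coordinate descent [13], and treating them as controls follows the accessibility viewpoint of [14]. The constant $\frac12\log3$ is due to Dean and Majumdar [17].

## II. Notations and preliminaries

We write $[\mathcal X]_k$ for the $k$-th frontal slice of $\mathtt{fft}(\mathcal X,[\,],3)$. Then
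$$[\mathcal X*\mathcal Y]_k=[\mathcal X]_k[\mathcal Y]_k,\qquad [\mathcal X^*]_k=[\mathcal X]_k^*,$$
$$\|\mathcal X\|_F^2=\frac1{n_3}\sum_k\|[\mathcal X]_k\|_F^2,\qquad \|\mathcal X\|=\max_k\|[\mathcal X]_k\|\le\sqrt{n_3}\,\|\mathcal X\|_F .$$
A real tensor is determined by its slices with $k\le\lfloor n_3/2\rfloor+1$, which we call *representative*. The slice $k=1$, and the slice $k=n_3/2+1$ for even $n_3$, are *real*. The others are *complex* and come in conjugate pairs.

Let $\mathbb S$ be the Euclidean space of symmetric tensors in $\mathbb R^{n\times n\times n_3}$. The operator $\mathcal A\otimes\mathcal A$ sends $\mathcal X$ to $\langle\mathcal A,\mathcal X\rangle\mathcal A$. The letters $C,c$ denote positive absolute constants that may change between lines.

**Definition 2.1 (Target).** The target $\mathcal X_\star\in\mathbb S$ is nonzero and T-PSD, meaning that all its slices are positive semi-definite. Put $r_k=\operatorname{rank}[\mathcal X_\star]_k$ and $r_\star=\max_kr_k$. Let $\sigma_1$ and $\sigma_{\min}$ be the largest and smallest positive eigenvalues over all slices, and set
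$$\kappa=\sigma_1/\sigma_{\min},\qquad \nu=\sqrt{n_3}\,\|\mathcal X_\star\|_F\le\sqrt{r_\star n_3}\,\sigma_1 .$$

**Definition 2.2 (Gaussian measurements).** We take $\mathfrak M(\mathcal X)_i=m^{-1/2}\langle\mathcal A_i,\mathcal X\rangle$, where the $\mathcal A_i$ are independent standard Gaussian elements of $\mathbb S$. Equivalently, they are the symmetric parts of tensors with independent $\mathcal N(0,1)$ entries. Put $\mathfrak H=\mathfrak M^*\mathfrak M$.

**Definition 2.3 (GUE and GOE).** These are the Hermitian and the real symmetric random matrices with density proportional to $e^{-\operatorname{tr}G^2/2}$.

Besides textbook facts, we use four published results.

**Fact 1 (T-RIP [15]).** If $m\ge Crnn_3$, then with probability at least $1-e^{-cm}$,
$$0.9\|\mathcal X\|_F^2\le\|\mathfrak M(\mathcal X)\|_2^2\le1.1\|\mathcal X\|_F^2\tag{1}$$
for all $\mathcal X\in\mathbb S$ of tubal-rank at most $2r$.

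**Fact 2 ([16]).** Let $f$ be real analytic and $(x_t)$ bounded. Suppose that $f(x_t)-f(x_{t+1})\ge\frac12\|\nabla f(x_t)\|\|x_{t+1}-x_t\|$, and that $f(x_{t+1})=f(x_t)$ implies $x_{t+1}=x_t$. Then $(x_t)$ converges.

**Fact 3 ([12]).** Let $g$ be a $C^1$ self-map of an open Euclidean set, with $Dg$ invertible everywhere. The points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set.

**Fact 4 ([17], [18]).** An $\ell\times\ell$ GUE matrix is negative definite with probability
$$q_\ell=\exp\big(-\theta\ell^2+O(\log(\ell+1))\big),\qquad\theta=\tfrac12\log3 .$$

## III. Main results

### A. Formulation of FGD

Throughout, $r_\star\le r<n$. We study the method of [1], allowing the step size to vary.

> **Algorithm 1 (FGD).**
>
> *Initialization:* choose $\mathcal F_0\in\arg\min_{\mathcal F\in\mathbb R^{n\times r\times n_3}}\|\mathcal F*\mathcal F^*-\mathfrak M^*(\mathbf y)\|_F$.
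>
> *Iteration:* with $\mathcal X_t=\mathcal F_t*\mathcal F_t^*$, set $\mathcal F_{t+1}=\mathcal F_t-\eta_t\,\mathfrak M^*(\mathfrak M(\mathcal X_t)-\mathbf y)*\mathcal F_t$.

The search direction is $\nabla f(\mathcal F_t)=\mathfrak H(\mathcal X_t-\mathcal X_\star)*\mathcal F_t$. The update is a left multiplication, so $(\mathcal X_t)$ depends on $\mathcal F_0$ only through $\mathcal X_0$.

If $[\mathfrak M^*(\mathbf y)]_k$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and eigenvectors $u_i$, then
$$[\mathcal X_0]_k=\sum_{i\le r}\max(\lambda_i,0)\,u_iu_i^* .\tag{2}$$
The *modified initialization* uses $|\lambda_i|$ in place of $\max(\lambda_i,0)$.

**Definition 3.1 (Generic step sizes).** Fix $0<\eta\le1/(20\nu)$ and put $N=rnn_3$. The step sizes are *generic* if $(\eta_0,\dots,\eta_{N-1})$ has a density on $(0,\eta]^N$ and is independent of $\mathfrak M$, and $\eta_t=\eta$ for $t\ge N$.

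For example, the first $N$ steps may be independent and uniform on $[0.999\eta,\eta]$.

### B. Main theorem

Put
$$\Lambda=\log n_3-\theta n^2=\log\big(n_3/3^{n^2/2}\big).$$
We say that FGD *is blocked* if $\|\mathcal X_t-\mathcal X_\star\|\ge\sigma_{\min}$ for every $t$ and every real sequence of step sizes. We say that it *recovers* if $\mathcal X_t\to\mathcal X_\star$ when it is run with generic step sizes.

**Theorem 1.** For each $\varepsilon\in(0,1/4)$ there is $K=K(\varepsilon)$ such that the following hold for every target.

**(a) Long tubes, lower bound.** Let $\Lambda\ge Kr_\star n\log n$. Suppose that at least $\varepsilon n_3$ slices of $\mathcal X_\star$ have an eigenvalue in $(0,\sigma]$, where $\sigma\le\sigma_1$. If
$$m\le(1-\varepsilon)(\nu/\sigma)^2\Lambda,$$
then FGD is blocked with probability at least $1-\varepsilon$.

**(b) Long tubes, upper bound.** Let $\Lambda\ge Kr_\star n\log n$. If
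$$m\ge\max\{(1+\varepsilon)(\nu/\sigma_{\min})^2\Lambda,\ Crnn_3\},$$
then FGD recovers with probability at least $1-\varepsilon$.

**(c) Short tubes.** Let $r_\star\le n/3$, and suppose that $\Lambda\le-Cr_\star n\log n$ or $\log n_3\le cn^2$. If $m\ge Crnn_3$, then FGD recovers with probability at least $1-Ce^{-cn}$.

**(d) Modified initialization.** For every $n_3$, if $m\ge Crnn_3$, then FGD with the modified initialization recovers with probability at least $1-e^{-cm}$.

**Corollary 1.** Let $\Lambda\ge Kr_\star n\log n$. Each of the following conclusions holds with probability at least $1-\varepsilon$.

1. For every $\kappa\ge1$, there is a target with condition number $\kappa$ on which FGD is blocked if $m\le(1-3\varepsilon)\kappa^2r_\star n_3\Lambda$.
2. For every target with condition number $\kappa$, FGD with $r=r_\star$ recovers if $m\ge(1+\varepsilon)\kappa^2r_\star n_3\Lambda$.
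3. For every target whose slices all have rank $r_\star$, FGD is blocked if $m\le(1-2\varepsilon)r_\star n_3\Lambda$.

**Remark 3.1.** Fix $n$, $r=r_\star$ and $\kappa$, and let $n_3\to\infty$. Theorem 3(a) of [1] asserts recovery from $O(n_3)$ measurements, whereas Corollary 1 requires order $n_3\log n_3$. The constant in that theorem must therefore depend on $n_3$. The analysis there uses $\|\mathcal X\|\le\|\mathcal X\|_F$, which for tensors holds only with a factor $\sqrt{n_3}$.

**Remark 3.2.** The lower bound concerns the algorithm rather than identifiability. It can apply even when $\mathfrak M$ is injective, and part (d) shows how to avoid it. It also covers momentum methods started at $\mathcal F_0$ with zero velocity, since they keep a zero column of a Fourier slice equal to zero.

### C. Rank and step-size analysis

The relevant event is
$$\mathsf E=\{\text{for every }k,\ [\mathfrak M^*(\mathbf y)]_k\text{ has at least }r_k\text{ positive eigenvalues}\}.$$
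We first separate the randomness in the initial point from the rest. Write $\widehat{\mathcal X}=\mathcal X_\star/\|\mathcal X_\star\|_F$.

**Lemma 1.** We have $\mathfrak H=\frac1m\sum_{i=1}^m\mathcal A_i'\otimes\mathcal A_i'$ with $\mathcal A_1'=\chi\widehat{\mathcal X}+\mathcal W^\perp$. Here $\chi$ has the chi distribution with $m$ degrees of freedom, the tensors $\mathcal W^\perp,\mathcal A_2',\dots,\mathcal A_m'$ are standard Gaussian in $\mathcal X_\star^\perp\subset\mathbb S$, and all of these are independent. Moreover, $\mathfrak M^*(\mathbf y)$ is a positive multiple of $\mathcal A_1'$.

Let $\rho_k=\operatorname{rank}[\mathcal X_0]_k$. Let $\mathbb L$ be the space of real factors whose $k$-th slice vanishes outside its first $\rho_k$ columns. We may take $\mathcal F_0\in\mathbb L$. Since $\nabla f$ maps $\mathbb L$ into itself, FGD is gradient descent on $\mathbb L$.

Let $\mathbb V$ be the manifold of T-PSD tensors with slice ranks $(\rho_k)$, and put $d=\dim\mathbb V\le N$. The map $\pi(\mathcal F)=\mathcal F*\mathcal F^*$ is a submersion onto $\mathbb V$ from the open set $\mathbb L^\circ\subset\mathbb L$ of factors with slice ranks $(\rho_k)$. Finally, set
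$$\mathbb U=\{\mathcal F\in\mathbb L:\ \|\mathfrak M(\pi(\mathcal F)-\mathcal X_\star)\|_2<3\|\mathcal X_\star\|_F\}.$$

**Lemma 2.** Assume (1) and $\rho_k\ge r_k$ for all $k$. For either initialization, $\mathcal F_0\in\mathbb U$, and steps of size in $(0,1/(20\nu)]$ map $\mathbb U$ into itself. For any eventually constant sequence of such steps, $\mathcal X_t\to\mathcal X_\star$ from almost every starting point in $\mathbb U$.

Lemma 2 says nothing about convergence from the particular point $\mathcal F_0$. The next lemma shows that the step sizes can move the iterate in every direction of $\mathbb V$.

**Lemma 3.** Fix $\mathcal A_1'$ and a nonzero $\mathcal F_0\in\mathbb L^\circ$. Suppose that $m>d$ and that $\mathcal X_\star$ does not lie in the tangent space of $\mathbb V$ at $\mathcal X_0$. For almost every $(\mathcal A_2',\dots,\mathcal A_m')$, the map
$$(\eta_0,\dots,\eta_{d-1})\longmapsto\mathcal X_d$$
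has a Jacobian of rank $d$ almost everywhere on $\mathbb R^d$.

Together these give the exact criterion.

**Lemma 4.** If $\mathsf E$ fails, FGD is blocked. If $m>N$, then FGD recovers almost surely on the event that (1) and $\mathsf E$ both hold. With the modified initialization and $m>N$, it recovers almost surely on the event (1).

It remains to estimate the probability that one slice is deficient.

**Lemma 5.** Let $G$ be an $n\times n$ GUE matrix, $1\le s<n$ and $\mu\ge0$. For a fixed Hermitian $B$, let $p$ be the probability that $G+B$ has fewer than $s$ positive eigenvalues. Put $R=Cs(n\log n+\mu)$.

(a) If $B\succeq\mu P$ for an orthogonal projector $P$ of rank $s$, then $p\le\exp(-\theta n^2-\mu^2/2+R)$.

(b) If $B\succeq0$ has rank $s$ and an eigenvalue in $(0,\mu]$, then $p\ge\exp(-\theta n^2-\mu^2/2-R)$.

(c) An $n\times n$ GUE or GOE matrix has fewer than $n/3$ positive eigenvalues with probability at most $Ce^{-cn^2}$.

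### D. Main proofs

#### 1) Proof of Lemma 1

Let $g_i=\langle\mathcal A_i,\widehat{\mathcal X}\rangle$ and $\chi=\|g\|_2$. Choose an orthogonal matrix $O$, measurably in $g$, whose first row is $g^\top/\chi$. Set $\mathcal A_i'=\sum_jO_{ij}\mathcal A_j$. This leaves $\mathfrak H$ unchanged.

The components along $\widehat{\mathcal X}$ become $(\chi,0,\dots,0)$. Conditionally on $g$, the components in $\mathcal X_\star^\perp$ remain independent standard Gaussians. Finally, $\mathfrak M^*(\mathbf y)=\mathfrak H\mathcal X_\star=m^{-1}\chi\|\mathcal X_\star\|_F\,\mathcal A_1'$. ∎

#### 2) Proof of Lemma 2

**The initial point.** Let $\mathcal X_0'$ have slices $\sum\lambda_iu_iu_i^*$, summed over the eigenpairs that contribute to $\mathcal X_0$. By (1),
$$\|\mathcal X_0'\|_F^2=\langle\mathfrak M\mathcal X_0',\mathfrak M\mathcal X_\star\rangle\le1.1\|\mathcal X_0'\|_F\|\mathcal X_\star\|_F .$$
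For either initialization, $\|\mathcal X_0\|_F=\|\mathcal X_0'\|_F\le1.1\|\mathcal X_\star\|_F$. Since $2.1\sqrt{1.1}<3$, we get $\mathcal F_0\in\mathbb U$.

**Descent.** Write $\mathcal E=\pi(\mathcal F)-\mathcal X_\star$. On the closure of $\mathbb U$, (1) gives $\|\pi(\mathcal F)\|_F\le4.2\|\mathcal X_\star\|_F$, and hence $\|\mathcal F\|^2\le4.2\nu$. The Hessian is
$$\nabla^2f(\mathcal F)[\mathcal D,\mathcal D]=\tfrac12\|\mathfrak M(\mathcal F*\mathcal D^*+\mathcal D*\mathcal F^*)\|_2^2+\langle\mathfrak M\mathcal E,\mathfrak M(\mathcal D*\mathcal D^*)\rangle.\tag{3}$$
We have $\|\mathcal F*\mathcal D^*\|_F\le\|\mathcal F\|\|\mathcal D\|_F$ and $\|\mathcal D*\mathcal D^*\|_F\le\sqrt{n_3}\|\mathcal D\|_F^2$. So the absolute value of (3) is at most $(2.2\cdot4.2+3\sqrt{1.1})\nu\|\mathcal D\|_F^2\le13\nu\|\mathcal D\|_F^2$.

Let $\mathcal F\in\mathbb U$ and $0<h\le1/(20\nu)$. As long as the segment from $\mathcal F$ to $\mathcal F-h\nabla f(\mathcal F)$ stays in the closure of $\mathbb U$, Taylor's formula gives
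$$f(\mathcal F-h\nabla f(\mathcal F))\le f(\mathcal F)-\tfrac h2\|\nabla f(\mathcal F)\|_F^2 .$$
This rules out a first point of the segment on the boundary of $\mathbb U$. Thus each step preserves $\mathbb U$ and satisfies the displayed inequality. Each step is also a local diffeomorphism, because $13\nu h<1$. By Fact 2, every trajectory converges. As the steps are eventually constant, its limit is a critical point in $\mathbb U$.

**Critical points.** We follow [10]. Let $\mathcal F$ be critical with $\mathcal E\ne0$. Since $\rho_k\ge r_k$, there is $\mathcal Z\in\mathbb L$ with $\pi(\mathcal Z)=\mathcal X_\star$. By rotating the first $\rho_k$ columns of each representative slice, we arrange that $[\mathcal F]_k^*[\mathcal Z]_k\succeq0$. Put $\mathcal D=\mathcal F-\mathcal Z$ and $\mathcal Q=\mathcal D*\mathcal D^*$.

In each slice $F^*D$ is Hermitian and $E=FD^*+DF^*-DD^*$. Expanding gives
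$$\|E\|_F^2=2\operatorname{tr}(F^*Z\,D^*D)+2\|F^*D-\tfrac12D^*D\|_F^2+\tfrac12\|D^*D\|_F^2 .$$
Hence $\|\mathcal Q\|_F^2\le2\|\mathcal E\|_F^2$. Criticality gives $\langle\mathfrak M\mathcal E,\mathfrak M(\mathcal E+\mathcal Q)\rangle=0$, so (3) equals
$$\tfrac12\big(\|\mathfrak M\mathcal Q\|_2^2-3\|\mathfrak M\mathcal E\|_2^2\big)\le\tfrac12(2.2-2.7)\|\mathcal E\|_F^2<0 .$$
For a constant step, Fact 3 shows that only a null set converges to such points. The finitely many earlier steps are local diffeomorphisms, so they pull null sets back to null sets. ∎

#### 3) Proof of Lemma 3

The $d\times d$ minors of the Jacobian are polynomials in the step sizes and in $\mathcal A_2',\dots,\mathcal A_m'\in\mathcal X_\star^\perp$. It suffices to show that one of them is not identically zero. Suppose that all of them are.

**Removing the first measurement.** The iteration depends on $\eta_t$ and $\mathfrak H$ only through $\eta_t\mathfrak H$. Substitute $\mathcal A_i'=\lambda\sqrt m\,\mathcal C_i$ for $i\ge2$, divide the steps by $\lambda^2$, and let $\lambda\to\infty$. By continuity, the minors also vanish identically for the iteration from $\mathcal F_0$ driven by any operator
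$$\sum_{i=2}^m\mathcal C_i\otimes\mathcal C_i,\qquad\mathcal C_i\perp\mathcal X_\star.\tag{4}$$
We construct an operator of this form for which they do not.

**The operator.** Define $J:\mathbb L\to\mathbb S$ by $J\mathcal D=\mathcal F_0*\mathcal D^*+\mathcal D*\mathcal F_0^*$. Its range is the tangent space at $\mathcal X_0$, and its adjoint is $J^*\mathcal S=2\,\mathcal S*\mathcal F_0$. In particular, $\mathcal F_0=\frac12J^*\mathcal I$ is orthogonal to $\ker J$, where $\mathcal I$ is the identity tensor.

Choose an orthonormal basis $\mathcal D_1,\dots,\mathcal D_d$ of $(\ker J)^\perp$ with $\mathcal D_1=\mathcal F_0/\|\mathcal F_0\|_F$. By hypothesis, $J\mathcal D_1,\dots,J\mathcal D_d,\mathcal X_\star$ are linearly independent. Hence there are $\mathcal B_1,\dots,\mathcal B_d\in\mathbb S$ with
$$\langle\mathcal B_j,J\mathcal D_i\rangle=2\delta_{ij},\qquad\langle\mathcal B_j,\mathcal X_\star\rangle=0 .$$
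From the formula for $J^*$ and from $J\mathcal F_0=2\mathcal X_0$, we get
$$\mathcal B_j*\mathcal F_0=\mathcal D_j,\qquad\langle\mathcal B_j,\mathcal X_0\rangle=\|\mathcal F_0\|_F\,\delta_{j1}.$$
Put $\mathcal B=\sum_j\mathcal B_j$. For $\tau\ge0$, define
$$\mathfrak H_\tau=\sum_{j=2}^d\frac{j-1}2\,\mathcal B_j\otimes\mathcal B_j+\tau\,\mathcal B\otimes\mathcal B .$$
This has the form (4), since $d\le m-1$.

**The Jacobian.** The search direction is $v_\tau(\mathcal F)=\mathfrak H_\tau(\pi(\mathcal F))*\mathcal F$. Because $\mathfrak H_0\mathcal X_0=0$, we have
$$v_0(\mathcal F_0)=0,\qquad Dv_0(\mathcal F_0)\,\mathcal D_j=(j-1)\mathcal D_j,\qquad\partial_\tau v_\tau(\mathcal F_0)=\|\mathcal F_0\|_F\sum_j\mathcal D_j .$$
Induction on $t$ now yields
$$\mathcal F_t=\mathcal F_0+\tau\|\mathcal F_0\|_F\sum_{j=1}^dP_t(j-1)\,\mathcal D_j+O(\tau^2),$$
where $P_0=0$ and $P_{t+1}(x)=(1-\eta_tx)P_t(x)-\eta_t$. The remainder is a polynomial in $\tau$ and the step sizes that is divisible by $\tau^2$. Solving the recursion gives
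$$P_d(x)=\frac{\prod_{t<d}(1-\eta_tx)-1}{x}.$$

Up to sign, the $d$ coefficients of $P_d$ are the elementary symmetric polynomials of $\eta_0,\dots,\eta_{d-1}$. Their Jacobian is invertible when the steps are distinct. The linear map from these coefficients to $P_d(0),\dots,P_d(d-1)$ is invertible, and the $J\mathcal D_j$ are independent.

For distinct steps, the Jacobian of $\mathcal X_d$ is therefore $\tau M+O(\tau^2)$ with $\operatorname{rank}M=d$. It has rank $d$ for small $\tau>0$, a contradiction. ∎

#### 4) Proof of Lemma 4

If $\mathsf E$ fails, then (2) gives $\rho_k<r_k$ for some $k$. Left multiplication cannot increase rank, so $\operatorname{rank}[\mathcal X_t]_k<r_k$ for all $t$. The Eckart–Young theorem gives $\|[\mathcal X_t]_k-[\mathcal X_\star]_k\|\ge\sigma_{\min}$.

For the converse, note that $\mathcal A_1'$ has a density on $\mathbb S$. Almost surely, each of its slices has distinct nonzero eigenvalues. We have $\rho_k\ge r_k$ on $\mathsf E$, and $\rho_k=r$ under the modified initialization.

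**The tangent condition.** Fix $k$ with $r_k\ge1$ and a nonzero $z$ in the range of $[\mathcal X_\star]_k$, real if the slice is real. The $k$-th slice of a tangent vector has zero compression to $\ker[\mathcal X_0]_k$. Since $r<n$, this kernel contains an eigenvector $u$ of $Y=[\mathcal A_1']_k$.

If $\mathcal X_\star$ were tangent, then $u^*[\mathcal X_\star]_ku=0$, and so $u\perp z$. This forces $\det[z,Yz,\dots,Y^{n-1}z]=0$, a nontrivial polynomial condition on $Y$. The hypothesis of Lemma 3 thus holds almost surely.

**Avoiding the null set.** By Lemma 1, conditioning on $\mathcal A_1'$ fixes $\mathcal X_0$ and leaves the other $\mathcal A_i'$ Gaussian. So the conclusion of Lemma 3 holds almost surely. Fix such measurements satisfying (1), and fix the steps $\eta_t$ for $t\ge d$.

By Lemma 2, the values of $\mathcal F_d\in\mathbb U$ from which recovery fails form a null set. Its intersection with $\mathbb L^\circ$ is a union of fibers of the submersion $\pi$. It therefore equals $\pi^{-1}(\mathbb V_0)$ for a null set $\mathbb V_0\subset\mathbb V$.

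The factor $\mathcal F_d$ is polynomial in $(\eta_0,\dots,\eta_{d-1})$ and equals $\mathcal F_0$ at the origin. Hence it lies in $\mathbb L^\circ$ for almost all steps. By Lemma 3, the map to $\mathcal X_d$ is then a local diffeomorphism into $\mathbb V$ at almost every point. The preimage of $\mathbb V_0$ is thus null. Since $\mathcal F_d\in\mathbb U$ for all admissible steps, Fubini's theorem completes the proof. ∎

#### 5) Proof of Lemma 5

**A shift estimate.** Let $\ell=n-s$, and let $G'$ be an $\ell\times\ell$ GUE matrix. We claim that
$$\Pr\big(G'\preceq bI/\sqrt n\big)=\exp(-\theta n^2+O(sn)),\qquad b\in\{-1,0,1\}.\tag{5}$$
For $b=0$ this follows from Fact 4.

Let $\gamma$ be a standard Gaussian measure, let $\|h\|\le1$, and suppose that $\gamma(A)\ge e^{-Cn^2}$. Put $u=\sqrt{2\log(2/\gamma(A))}=O(n)$. The half-space $\langle h,x\rangle>u$ has measure at most $\gamma(A)/2$, so
$$\gamma(A+h)=\int_Ae^{-\langle h,x\rangle-\|h\|^2/2}\,d\gamma(x)\ge\tfrac12e^{-u-1/2}\gamma(A).$$
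Apply this with $h=-I/\sqrt n$ to the events for $b=1$ and $b=0$. Since the three events are nested, (5) follows.

**Proof of (b).** Let $e$ be a unit eigenvector of $B$ with eigenvalue $\mu'\in(0,\mu]$. The compression of $G+B$ to $\operatorname{span}(e)\oplus\ker B$ is
$$\begin{pmatrix}g+\mu'&w^*\\w&G'\end{pmatrix},$$
where $g\sim\mathcal N(0,1)$, the standard complex Gaussian vector $w$ and the matrix $G'$ are independent. Suppose that
$$g\le-\mu-1,\qquad|w_i|^2\le n^{-3/2}\ \text{ for all }i,\qquad G'\preceq-I/\sqrt n .$$
The Schur complement is then at most $-1+\sqrt n\|w\|_2^2\le0$. So $G+B$ is negative semi-definite on a subspace of dimension $n-s+1$, and it has at most $s-1$ positive eigenvalues.

The first condition has probability at least $c\,e^{-(\mu+2)^2/2}$, and the second at least $(2n^{3/2})^{-n}$. Multiplying by (5) proves (b).

**Proof of (a).** By monotonicity of eigenvalues, we may take $B=\mu P$. Put $Y=G+\mu P$. Since $\mathbb E\|G\|_F\le n$, Gaussian concentration gives $\|Y\|\le2\mu+3n$ outside an event of probability at most $e^{-(\mu+2n)^2/2}\le e^{-\theta n^2-\mu^2/2}$.

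Put $\xi=1/(4\sqrt n(2\mu+3n))$. Take a $\xi$-net, in operator norm, of the $n\times(s-1)$ complex matrices with orthonormal columns. It can be chosen with at most $(3/\xi)^{2ns}$ elements. For $s=1$ it consists of the empty matrix.

Suppose that $\|Y\|\le2\mu+3n$ and that $Y$ has fewer than $s$ positive eigenvalues. Let $U$ hold its top $s-1$ eigenvectors, and let $U'$ be a net point within distance $\xi$. Put $\Pi=I-UU^*$ and $\Pi'=I-U'U'^*$. Then
$$\Pi Y\Pi\preceq0,\qquad\|\Pi'Y\Pi'-\Pi Y\Pi\|\le4\xi\|Y\|\le1/\sqrt n .$$
Thus the compression of $Y$ to $V=\operatorname{range}\Pi'$ is at most $I/\sqrt n$.

We bound the probability of this last event for a fixed net point. As $\dim V=n-s+1$, there is a fixed unit vector $e\in V\cap\operatorname{range}P$. The event forces $e^*Ge\le1-\mu$, which has probability at most $e^{\mu-\mu^2/2}$. It also forces the compression of $G$ to $V\cap e^\perp$ to be at most $I/\sqrt n$. This second condition is independent of the first, and its probability is given by (5).

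A union bound yields
$$\log p\le-\theta n^2-\mu^2/2+\mu+Csn\log(n+\mu).$$
Finally, $n\log(n+\mu)\le n\log n+\mu$.

**Proof of (c).** Let $\psi(G)=\sum_i\min\{1,10\max(\lambda_i(G),0)/\sqrt n\}$. This is at most the number of positive eigenvalues. By the Hoffman–Wielandt inequality, it is $10$-Lipschitz in the Frobenius norm.

In both ensembles, the limiting semicircle density of $G/\sqrt n$ is symmetric and bounded by $1/2$. Hence $\mathbb E\psi\ge0.4n$ for large $n$. Gaussian concentration gives $\Pr(\psi<n/3)\le e^{-cn^2}$, and the constant $C$ covers small $n$. ∎

#### 6) Proof of Theorem 1

Claim (d) follows from Fact 1 and Lemma 4. For the other claims, it remains to estimate $\Pr(\mathsf E)$.

Take an independent $\zeta\sim\mathcal N(0,1)$. Then $\mathcal W=\mathcal W^\perp+\zeta\widehat{\mathcal X}$ is standard Gaussian in $\mathbb S$, and $\mathcal A_1'=\mathcal W+(\chi-\zeta)\widehat{\mathcal X}$. Gaussian concentration gives
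$$\Pr\big(|\chi-\zeta-\sqrt m|\ge1+u\big)\le2e^{-u^2/4},\qquad u\ge0.\tag{6}$$

Let $\mathsf E(a)$ be the event that, for every $k$, the $k$-th slice of $\mathcal W+a\widehat{\mathcal X}$ has at least $r_k$ positive eigenvalues. These events increase with $a$, because $\widehat{\mathcal X}$ is T-PSD. Also $\mathsf E=\mathsf E(\chi-\zeta)$.

By Parseval's identity, the representative slices of $\mathcal W+a\widehat{\mathcal X}$ are positive multiples of
$$G_k+\frac{\sqrt2\,a}{\nu}[\mathcal X_\star]_k\quad(\text{complex}),\qquad G_k+\frac a\nu[\mathcal X_\star]_k\quad(\text{real}).\tag{7}$$
The $G_k$ are independent GUE and GOE matrices, respectively. We say that slice $k$ *fails* if it has fewer than $r_k$ positive eigenvalues. Slices with $r_k=0$ never fail.

In claims (a) and (b) we apply Lemma 5 with $s=r_k$ and $\mu\le\sqrt{3\Lambda}$. Since $r_\star^2\le\Lambda/(K\log2)$, we have $R\le C\Lambda/\sqrt K\le\varepsilon\Lambda/4$ for large $K$.

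**Proof of claim (a).** Take $a=(\nu/\sigma)\sqrt{(1-\varepsilon/2)\Lambda}$. Since $\nu\ge\sigma$, we have $a-\sqrt m\ge c\varepsilon\sqrt\Lambda$. By (6), $\Pr(\mathsf E)\le\Pr(\mathsf E(a))+\varepsilon/2$ for large $K$.

At least $(\varepsilon n_3-2)/2\ge\varepsilon n_3/4$ complex representative slices of $\mathcal X_\star$ have an eigenvalue in $(0,\sigma]$. Apply Lemma 5(b) with $\mu^2=(2-\varepsilon)\Lambda$. Each of these slices fails with probability at least
$$\exp\big(-\theta n^2-(1-\varepsilon/4)\Lambda\big)=e^{\varepsilon\Lambda/4}/n_3 .$$
By independence, $\Pr(\mathsf E(a))\le\exp(-\frac\varepsilon4e^{\varepsilon\Lambda/4})\le\varepsilon/2$. Lemma 4 gives the claim.

**Proof of claim (b).** Take $a=(\nu/\sigma_{\min})\sqrt{(1+\varepsilon/2)\Lambda}$. By (6), $\chi-\zeta\ge a$ with probability at least $1-\varepsilon/4$ for large $K$. Lemma 5(a), with $\mu^2=(2+\varepsilon)\Lambda$, bounds the total failure probability of the complex slices by $e^{-\varepsilon\Lambda/4}$.

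If a real slice fails, then the compression of $G_k$ to the range of $[\mathcal X_\star]_k$ has an eigenvalue at most $-\sqrt\Lambda$. By Markov's inequality for its squared Frobenius norm, this has probability at most $r_\star^2/\Lambda\le1/(K\log2)$.

Finally, (1) fails with probability at most $e^{-cm}\le e^{-c\Lambda}$. For large $K$ these probabilities sum to at most $\varepsilon$, and Lemma 4 applies.

**Proof of claim (c).** By (6), $\chi-\zeta\ge0$ outside an event of probability at most $Ce^{-cm}$. Lemma 5(a) with $\mu=0$ and Lemma 5(c) give
$$1-\Pr(\mathsf E(0))\le Ce^{-cn^2}+\min\big\{e^{\Lambda+Cr_\star n\log n},\ Cn_3e^{-cn^2}\big\}.$$
With suitable constants in the statement, either hypothesis makes this at most $Ce^{-cn}$. Fact 1 and Lemma 4 finish the proof. ∎

#### 7) Proof of Corollary 1

For item 1, fix a real orthogonal projector $P$ of rank $r_\star$. Choose a set of between $\varepsilon n_3$ and $2\varepsilon n_3$ frequencies that is closed under conjugation. Give these frequencies the slice $P$, and all others the slice $\kappa P$. Then $\nu^2\ge(1-2\varepsilon)\kappa^2r_\star n_3$, and Theorem 1(a) applies with $\sigma=1$.

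Item 2 follows from Theorem 1(b), because $(\nu/\sigma_{\min})^2\le\kappa^2r_\star n_3$ and $\Lambda\ge Cn$ for large $K$.

For item 3, order the slices by their smallest positive eigenvalue, and let $\sigma$ be the $\lceil\varepsilon n_3\rceil$-th smallest of these values. Then $\nu^2\ge(1-\varepsilon)n_3r_\star\sigma^2$, and Theorem 1(a) applies. ∎

## IV. Examples

### A. A tensor of moderate size

Take $n=3$, $r_\star=1$ and $n_3=1024$. Let the first Fourier slice have eigenvalue $\kappa$, and let all others have eigenvalue $1$. Fix any $m$ and let $\kappa\to\infty$. By (7), the $511$ complex representative slices tend to independent GUE matrices.

Heine's formula expresses $q_3$ as a ratio of Hankel determinants of Gaussian moments, which gives $q_3=(\pi-3)/(8\pi)$. FGD is therefore blocked with limiting probability at least $1-(1-q_3)^{511}>0.94$. At this size, no number of measurements works for all condition numbers.

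### B. Gaussian factors

The experiments in [1] use $\mathcal X_\star=\mathcal F_\star*\mathcal F_\star^*$, where $\mathcal F_\star\in\mathbb R^{n\times r_\star\times n_3}$ has independent $\mathcal N(0,1)$ entries and is independent of $\mathfrak M$.

**Corollary 2.** Fix $r_\star\le r<n$. Put $\alpha=n-r_\star+1$ and $m_c=n_3^{1+2/\alpha}$, and let $n_3\to\infty$. If $m/m_c\to0$, FGD is blocked with probability tending to one. If $m/m_c\to\infty$, it recovers with probability tending to one.

*Proof.* Constants in this proof may depend on $n$. The representative slices of $\mathcal X_\star$ are $n_3Z_kZ_k^*$, where the $Z_k$ are independent standard Gaussian $n\times r_\star$ matrices, real or complex as appropriate. By the law of large numbers, $\nu^2/n_3^3$ tends in probability to a positive constant.

By (6), (7) and monotonicity, it suffices to study the independent matrices $G_k+bZ_kZ_k^*$ for deterministic $b\ge1$ of order $\sqrt{m/n_3}$. For the first assertion we may replace $m$ by $\max(m,n_3)$ in this expression.

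Let $\lambda$ be the smallest eigenvalue of $Z_k^*Z_k$. In the complex case the eigenvalues have joint density proportional to $\prod_i\lambda_i^{\alpha-1}e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$. Hence $\Pr(\lambda\le x)\asymp x^\alpha$ for $0<x\le1$.

Given $Z_k$, a complex slice fails with probability at least a positive constant when $b\lambda\le1$, by Lemma 5(b). Any slice fails with probability at most $\Pr(\|G_k\|\ge b\lambda)\lesssim e^{-b\lambda}$. So a complex slice fails with probability of order $b^{-\alpha}$, and the failure probability of a real slice tends to zero as $b\to\infty$.

Since $n_3b^{-\alpha}\asymp(m_c/m)^{\alpha/2}$, both assertions follow from independence, Fact 1 and Lemma 4. ∎

### C. Noisy case

Under noise, a logarithm remains for every algorithm. This follows from a routine use of Fano's inequality.

**Proposition 1.** Let $y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i$ with independent $s_i\sim\mathcal N(0,v^2)$, and let $n_3\ge33$. For every estimator $\widetilde{\mathcal X}$, there is a target with $\kappa\le2$ and all slices of rank $r_\star$ such that, with probability at least $1/2$,
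$$\|\widetilde{\mathcal X}-\mathcal X_\star\|\ge c\,v\sqrt{n_3\log n_3/m}.$$

*Proof.* Let $L=\lfloor(n_3-1)/2\rfloor\ge16$ and $h^2=n_3v^2\log L/(8m)$. Start from the tensor with all slices equal to $\sigma P$, where $\sigma\ge h$ and $P$ projects onto the first $r_\star$ coordinates. Form $L$ targets by adding $he_1e_1^\top$ to one conjugate pair of slices.

Any two of them are at spectral distance $h$ and at squared Frobenius distance $4h^2/n_3$. The Kullback–Leibler divergence between their data distributions is $2mh^2/(n_3v^2)=\frac14\log L$. By Fano's inequality, on one of these targets the error is at least $h/2$ with probability at least $1/2$. ∎

The bound $O(\kappa v\sqrt{nn_3/m})$ in Theorem 3(b) and (d) of [1] is therefore unattainable when $\log n_3\gg n$.

## V. Conclusion

With generic step sizes and enough Gaussian measurements for the T-RIP, spectrally initialized FGD recovers the target exactly when no Fourier slice starts with too little rank. For short tubes, this lowers the sample size of [1] to $O(rnn_3)$. For long tubes and $r=r_\star$, the worst-case threshold is $\kappa^2r_\star n_3\log(n_3/3^{n^2/2})$, with leading constant one. Keeping the moduli of negative eigenvalues at initialization restores the optimal order for every tube length.

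The lower bounds apply to the algorithm of [1] without change. The upper bounds use slightly randomized steps of size at most $1/(20\nu)$, and they do not bound the number of iterations. We have not proved them for an exactly constant step. We also have not determined the threshold inside the window $|\Lambda|=O(r_\star n\log n)$, although the criterion of Lemma 4 holds there.
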